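# The optimal number of projections for LP-Newton type line methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitahara, Mizuno and Shi solve a standard form linear programming problem (LP) with $m$ equations and $n$ variables by projecting points of a line onto a convex cone. They bound the number of projections by the number of faces of the cone, which can be exponential. We ask how far a better choice of the points can lower this bound.

We consider all methods that choose points on the same line adaptively and learn about the matrix and the cost vector only from the projection points. For real data and $n\ge m\ge5$, we prove that $\Theta(m^2n\log(2n/m))$ projections are necessary and sufficient in the worst case. The lower bound holds for randomized methods. The upper bound is attained by a deterministic method and counts projections only, as its bookkeeping is exponential. Both bounds also hold for the zonotope formulation of Fujishige et al.

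**Keywords:** Linear programming, LP-Newton method, lower bound, projection oracle

## 1 Introduction

The LP-Newton method of Fujishige et al. [6] treats an LP with bounded variables as a search for the highest point of a line inside a zonotope. Kitahara, Mizuno and Shi [8] replace the zonotope by a convex cone. Following [8], we call the two algorithms LPB-Newton method and LPS-Newton method. Theorem 1 of [8] bounds the number of iterations of the latter by the number of faces of the cone.

Later work changes the search or the convex set. Kitahara and Sukegawa [9] add a binary search. Li, Matsuno and Shi [11] project onto the hull of the normalized constraint rows, and prove a bound polynomial in the input length. To our knowledge, none of these papers gives a polynomial bound for general real data, or a lower bound that covers every choice of the points to be projected. For a separation oracle and an unlimited number of facets, Dadush et al. [5, Proposition 1.1] show that no deterministic bound in terms of the dimension exists. In the setting of [8], however, the cone is generated by only $n$ rays.

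In this paper, we determine what this restriction is worth. A *line method* projects adaptively chosen points of the line and sees only the projection points. For $n\ge m\ge5$, the best worst-case number of projections of a line method is

$$\Theta\big(m^2n\log(2n/m)\big),$$

both for cones and for zonotopes (Theorems 1 and 2). If $f$ is the largest number of faces that the cone can have, this equals $\Theta(mn\log f)$. So the bound $f$ of [8] can be lowered to $O(mn\log f)$, and no combination of Newton, secant, bisection or random steps can lower it further.

The lower bound uses instances with very long coefficients. It does not apply to algorithms that read the matrix or use the coefficient vector of a projection point. The upper bound does not give an efficient algorithm for LP.

Several ingredients come from earlier work. Lemma 1 lets distant parts of a polygon share inequalities, an idea of Shitov [14] and Kwan et al. [10]. Lemma 2 is a multiplicative version of the folding of Ben-Tal and Nemirovski [2] (see also Hrubeš [7]), with widely separated scales as in Allamigeon et al. [1]. Section 4 weights hypotheses in the manner of Littlestone and Warmuth [12] and uses weighted medians as in Cole [4].

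## 2 LP, projections, and line methods

### 2.1 Convex cone, zonotope, and Newton step

Let $A\in\Re^{m\times n}$, $b\in\Re^m$ and $c\in\Re^n$. We maximize $c^Tx$ subject to $Ax=b$ and either $x\ge0$ or $l\le x\le u$. Let $\bar A$ be the matrix $A$ with the row $c^T$ appended, and let $\bar a_1,\dots,\bar a_n$ be its columns. The two problems correspond to the cone and the zonotope

$$\bar K=\{\bar Ax\mid x\ge0\},\qquad \bar Z=\{\bar Ax\mid l\le x\le u\}.$$

Write $\bar b(\gamma)=(b,\gamma)$ and $e=(0,\dots,0,1)\in\Re^{m+1}$. A value $\gamma$ is *feasible* if $\bar b(\gamma)$ lies in the set under consideration. The optimal value $v^*$ is the largest feasible value, or $-\infty$ if there is none.

To *project at* $\gamma$ is to compute the point $\pi(\gamma)$ of the set nearest to $\bar b(\gamma)$. We call $\gamma$ the target and $p=\bar b(\gamma)-\pi(\gamma)$ the residual. Every feasible $\gamma'$ satisfies $p^T(\bar b(\gamma')-\pi(\gamma))\le0$, that is,

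$$\|p\|^2+(\gamma'-\gamma)\,p^Te\le0. \tag{1}$$

Hence, if $p\ne0$ and $p^Te\le0$, all feasible values exceed $\gamma$. If $p^Te>0$, then

$$v^*\le\Psi(\gamma):=\gamma-\|p\|^2/p^Te<\gamma. \tag{2}$$

Both LP-Newton methods iterate $\gamma\leftarrow\Psi(\gamma)$; see equation (12) of [8].

### 2.2 Line methods

A *line method* is given $m$, $n$, $b$ and a real number $\gamma_0\ge v^*$. In the zonotope case it is also given $l$ and $u$. It chooses real targets $\gamma$ one after another and receives $\pi(\gamma)$ for each of them. Finally it outputs $v^*$.

A target may depend in any way on the earlier answers and on random choices. The method has no other access to $A$ and $c$, and we count only its projections. Once $\gamma_0$ is fixed, the target rules of LPS-Newton method and LPB-Newton method are of this kind.

## 3 Hard instances

### 3.1 A description of the instances

Let $k\ge1$, $r\ge2$ and $q\ge3$ be integers. Set

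$$S=kq,\qquad R=2^{3k+10},\qquad \Lambda=4^{r^{k+1}},\qquad N=\left\lfloor\frac{r^{k+1}}{(3k+10)(S+1)}\right\rfloor,$$

and assume $N\ge1$. We build one instance for each string of digits $d=(d_1,\dots,d_S)\in\{1,\dots,N\}^S$. The optimal value encodes $d$, and a projection does little more than compare a digit with a number chosen by the method.

We describe the dual feasible region in two parts. The first part stores the $S$ digits in $O(k)$ variables and $O(k+q)$ inequalities. The second part makes the norm grow so fast that a projection cannot see far ahead.

**The first part.** For $s=1,\dots,S$, put

$$\delta_s=R^{d_s-sN},\qquad B_s=R^{2sN},\qquad w_s=B_s\delta_s,\qquad g_s=\delta_1+\dots+\delta_s,$$

and put $g_0=0$. Let $\varphi$ be the convex function on $[0,g_S]$ with $\varphi(0)=0$ and slope $B_s$ on $[g_{s-1},g_s]$. We have

$$\delta_{s+1}\le\delta_s/2,\qquad w_{s+1}\ge2w_s,\qquad B_{s+1}\ge4B_s. \tag{3}$$

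It follows that

$$g_S<2,\qquad \varphi(g_{s-1})\le2R^{sN},\qquad \varphi(g_S)\le2R^{(S+1)N}\le\Lambda. \tag{4}$$

The $s$-th edge of the graph of $\varphi$ has the slack function

$$\Delta_s(G,W)=W-\varphi(g_{s-1})-B_s(G-g_{s-1}).$$

Divide the edges into $k$ blocks of $q$ edges, and write the subscript $(h,i)$ for $(h-1)q+i$. Block $h$ starts at the abscissa $\hat g_h=g_{(h-1)q}$. It has width $E_h=\sum_i\delta_{h,i}$ and height $F_h=\sum_iw_{h,i}$. The values of $\Delta_{h,i}$ at the first and the last vertex of block $h$ are

$$\alpha_{h,i}=\sum_{j<i}(B_{h,i}-B_{h,j})\delta_{h,j},\qquad \beta_{h,i}=\sum_{j>i}(B_{h,j}-B_{h,i})\delta_{h,j}.$$

Note that $\beta_{h,i}-\alpha_{h,i}=F_h-B_{h,i}E_h$. For $1<i<q$ both values are positive, and we define

$$\omega_{1,i}=1/\alpha_{1,i},\qquad \omega_{h+1,i}=\omega_{h,i}\,\beta_{h,i}/\alpha_{h+1,i}.$$

The variables are $G_h$ and $W_h$ for $h=1,\dots,k$. We abbreviate $G_h^c=E_h-G_h$ and $W_h^c=F_h-W_h$. The inequalities are

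$$0\le B_{h,1}G_h\le W_h,\qquad 0\le W_h^c\le B_{h,q}G_h^c\qquad(1\le h\le k), \tag{5}$$

$$\sigma_i:=1+\sum_{h=1}^k\omega_{h,i}(W_h-B_{h,i}G_h)\ge0\qquad(1<i<q). \tag{6}$$

As coordinates we use the tail sums $\hat G_h=\sum_{h'\ge h}G_{h'}$ and $\hat W_h=\sum_{h'\ge h}W_{h'}$. We write $G=\hat G_1$ and $W=\hat W_1$.

**Lemma 1** *Every solution of (5) and (6) satisfies $0\le G\le g_S$ and*

$$\hat G_h\ge\max\{0,\,G-\hat g_h\},\qquad \hat W_h\ge\max\{0,\,\varphi(G)-\varphi(\hat g_h)\}\qquad(1\le h\le k). \tag{7}$$

*In particular $W\ge\varphi(G)$. For each $G\in[0,g_S]$, equality throughout (7) defines a solution, which we call canonical.*

**Proof:** By (5), the numbers $G_h,W_h,G_h^c,W_h^c$ are nonnegative. So $0\le G\le g_S$, and (7) follows once we know that $W\ge\varphi(G)$. We show that $\Delta_{h,i}(G,W)\ge0$ for every edge. We have

$$\Delta_{h,i}(G,W)=(\alpha_{h,i}+W_h-B_{h,i}G_h)+\sum_{h'>h}(W_{h'}-B_{h,i}G_{h'})+\sum_{h'<h}(B_{h,i}G^c_{h'}-W^c_{h'}). \tag{8}$$

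All terms of the two sums are nonnegative by (5), since the slopes increase. The first bracket equals $W_h-B_{h,1}G_h$ for $i=1$ and $B_{h,q}G_h^c-W_h^c$ for $i=q$. This settles these two cases.

Let $1<i<q$. From (3) we obtain

$$\beta_{h,i}<2w_{h,q}\le w_{h+1,1}<\alpha_{h+1,i},\qquad \frac{\beta_{h,i}}{B_{h,i}}\ge3\delta_{h,q}>2\delta_{h+1,1}>\frac{\alpha_{h+1,i}}{B_{h+1,i}}.$$

Thus $\omega_{h,i}$ decreases with $h$, while $\omega_{h,i}B_{h,i}$ increases with $h$. The definition of $\omega$ gives the telescoping identity

$$1+\sum_{h'<h}\omega_{h',i}(\beta_{h',i}-\alpha_{h',i})=\omega_{h,i}\alpha_{h,i}.$$

Therefore

$$\sigma_i=\omega_{h,i}(\alpha_{h,i}+W_h-B_{h,i}G_h)+\sum_{h'>h}\omega_{h',i}(W_{h'}-B_{h',i}G_{h'})+\sum_{h'<h}\omega_{h',i}(B_{h',i}G^c_{h'}-W^c_{h'}). \tag{9}$$

Compare (8) and (9). By the two monotonicity properties, $\omega_{h,i}\Delta_{h,i}(G,W)-\sigma_i$ is a nonnegative combination of $G_{h'},W_{h'}$ for $h'>h$ and $G^c_{h'},W^c_{h'}$ for $h'<h$. Hence (6) gives $\Delta_{h,i}(G,W)\ge0$.

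Finally, let $G$ lie in block $h$. Equality in (7) means that $(G_{h'},W_{h'})$ is $(E_{h'},F_{h'})$ for $h'<h$, is $(G-\hat g_h,\varphi(G)-\varphi(\hat g_h))$ for $h'=h$, and is $(0,0)$ for $h'>h$. This point satisfies (5) by the convexity of $\varphi$. The sums in (8) and (9) vanish at it, so $\sigma_i=\omega_{h,i}\Delta_{h,i}(G,\varphi(G))\ge0$. ■

**The second part.** Put $\tau_i=4^{r^{k+1-i}}$ for $i=1,\dots,k+1$. Then $\tau_{k+1}=4$, $\tau_i=\tau_{i+1}^r$ and $\Lambda=\tau_1^r$. The new variables are $\lambda$ and $X_i,Y_i$ for $i=1,\dots,k$. Set $(X_0,Y_0)=(1,\lambda)$. For $1\le i\le k$ and integers $j$ with $|j|\le r$, we require

$$\begin{aligned}
&0\le\lambda\le\Lambda^2,\\
&0\le X_i\le\tau_i^{\,j-1}X_{i-1}+\tau_i^{-j-1}Y_{i-1}&&(j\text{ even}),\\
&0\le Y_i\le\tau_i^{\,j-1}X_{i-1}+\tau_i^{-j-1}Y_{i-1}&&(j\text{ odd}),\\
&W\le(\tau_1\cdots\tau_k)^{1/2}\,(4^jX_k+4^{-j}Y_k)&&(\text{all }j).
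\end{aligned} \tag{10}$$

These inequalities do not depend on $d$.

**Lemma 2** *Every solution of (10) satisfies $W\le2^{k+2}\sqrt{\max\{1,\lambda\}}$. For each $W\in[0,\Lambda]$, there is a solution with $\lambda=\max\{1,W^2\}$ and $X_i,Y_i\le2\sqrt\lambda$ for all $i\ge1$.*

**Proof:** The upper bounds on $X_i$, $Y_i$ and $W$ are nondecreasing in the preceding variables. So we may assume that $1\le\lambda\le\Lambda^2$ and that each $X_i$ and $Y_i$ equals the smallest of its upper bounds. Put $\mu_i=\sqrt{X_iY_i}$.

We show by induction that $Y_{i-1}/X_{i-1}=\tau_i^{2\xi}$ for some real $\xi$ with $|\xi|\le r$, for $i=1,\dots,k+1$. This is true for $i=1$. If it is true for $i$, then

$$\tau_i^{\,j}X_{i-1}+\tau_i^{-j}Y_{i-1}=\mu_{i-1}(\tau_i^{\,j-\xi}+\tau_i^{\,\xi-j})\in\mu_{i-1}\tau_i^{|j-\xi|}\cdot[1,2]. \tag{11}$$

The distances from $\xi$ to the nearest even and the nearest odd integer in $[-r,r]$ are $\epsilon$ and $1-\epsilon$ for some $\epsilon\in[0,1]$. For $i\le k$ we get

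$$X_i\in\mu_{i-1}\tau_i^{\,\epsilon-1}\cdot[1,2],\qquad Y_i\in\mu_{i-1}\tau_i^{-\epsilon}\cdot[1,2].$$

Hence $Y_i/X_i\in[\tau_i^{-2},\tau_i^2]=[\tau_{i+1}^{-2r},\tau_{i+1}^{2r}]$, which completes the induction.

We also get $\mu_i\in\mu_{i-1}\tau_i^{-1/2}\cdot[1,2]$. So $\mu_i\le\mu_{i-1}$, and $X_i,Y_i\le2\mu_0=2\sqrt\lambda$. By (11) with $i=k+1$, the minimum of $4^jX_k+4^{-j}Y_k$ over $j$ lies in $\mu_k\cdot[1,4]$. Thus the smallest upper bound on $W$ lies in $\sqrt\lambda\cdot[1,2^{k+2}]$. Both claims follow. ■

**The LP.** Let $P_d$ be the set of all

$$y=(\hat G_1,\dots,\hat G_k,\hat W_1,\dots,\hat W_k,\lambda,X_1,Y_1,\dots,X_k,Y_k)\in\Re^{4k+1}$$

that satisfy (5), (6) and (10). This set is a polytope and contains the origin. Write its inequalities, together with the trivial inequality $0\le1$, in the form $A^Ty+c\le0$. This defines $A$ and $c$, and $c\le0$. Let $b$ be the first unit vector, so that $b^Ty=G$, and let $\gamma_0=0$.

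The resulting standard form LP is *instance $d$*. It has $4k+1$ rows and $4k+q-1+(k+1)(2r+3)$ columns.

### 3.2 Proof of the lower bound

We write a target as $\gamma=-g$ and put $\nu(y)=\sqrt{1+\|y\|^2}$. The next lemma expresses a projection in terms of $P_d$.

**Lemma 3** *Instance $d$ has the optimal value $-g_S$. If $g\ge g_S$, then $\pi(-g)=\bar b(-g)$. If $g<g_S$, the ratio $(b^Ty-g)/\nu(y)$ has a unique maximizer $y$ on $P_d$, and*

$$\bar b(-g)-\pi(-g)=\frac{b^Ty-g}{\nu(y)^2}\,(y,1),\qquad \Psi(-g)=-b^Ty.$$

**Proof:** The polar cone of $\bar K$ is $\{(y,\eta)\mid A^Ty+\eta c\le0\}$, and the trivial inequality forces $\eta\ge0$. Since $P_d$ is bounded, the polar cone is the union of the rays through $(y,1)$ with $y\in P_d$.

We have $\bar b(-g)^T(y,1)=b^Ty-g$. By (4) and Lemmas 1 and 2, the maximum of $b^Ty$ on $P_d$ is $g_S$. So $\bar b(-g)\in\bar K$ if and only if $g\ge g_S$.

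By Moreau's decomposition, the residual is the unique nearest point of the polar cone to $\bar b(-g)$. On the ray through $(y,1)$, the nearest point is $\max\{0,b^Ty-g\}\,(y,1)/\nu(y)^2$. Its squared distance is $\|\bar b(-g)\|^2-\max\{0,b^Ty-g\}^2/\nu(y)^2$. This gives the first formula, and (2) gives the second. ■

The next lemma is the main step. It shows that a target well above the optimal value carries no information on the later digits.

**Lemma 4** *Fix $s$, the digits $d_1,\dots,d_{s-1}$, and $j\in\{1,\dots,N\}$. Put $\delta=R^{j-sN}$ and let $g\le g_{s-1}+2\delta/R$. Then all instances with these digits and with $d_s\ge j$ have $g<g_S$ and the same maximizer $y$ in Lemma 3. Moreover, $b^Ty\le g_{s-1}+\delta$.*

**Proof:** Take one such instance. We first build a test point. Put $t'=4\delta/R$, $G'=g_{s-1}+t'$ and $W'=\varphi(G')$. Then $g<G'<g_s\le g_S$. We have $B_st'\ge4R^{sN}$, so (4) gives

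$$G'\le2\le W'\le\tfrac32B_st'.$$

Let $y'\in P_d$ consist of the canonical solution for $G'$ and the solution of Lemma 2 for $W'$. Then $\nu(y')^2\le(10k+2)W'^4\le4^{k+1}W'^4$, and hence

$$\nu(y')\le2^{k+3}(B_st')^2.$$

Now let $y\in P_d$ have $b^Ty=g_{s-1}+t$ with $t>\delta$. Lemma 1 gives $W\ge B_st$, and Lemma 2 gives

$$\nu(y)\ge\max\{1,\lambda\}\ge2^{-2k-4}(B_st)^2.$$

Since $G'-g\ge t'/2$, we have $(b^Ty-g)/(G'-g)=1+(t-t')/(G'-g)\le2t/t'$. Therefore

$$\frac{(b^Ty-g)/\nu(y)}{(G'-g)/\nu(y')}\le\frac{2t}{t'}\cdot2^{3k+7}\Big(\frac{t'}{t}\Big)^2=2^{3k+8}\,\frac{t'}{t}<\frac{2^{3k+10}}{R}=1.$$

So the maximizer has $G\le g_{s-1}+\delta$.

Replace the first $2k$ coordinates of the maximizer by the canonical solution with the same $G$. By (7), these coordinates stay nonnegative and do not increase. So (10) still holds and $\nu$ does not increase. By uniqueness, the maximizer was already canonical in these coordinates.

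For $G\le g_{s-1}+\delta$, the right-hand sides of (7) are the same for all the instances considered. Indeed, $\varphi$ is the same on $[0,g_{s-1}+\delta]$, and each $\hat g_h$ is either determined by the fixed digits or at least $g_s\ge G$. Since (10) does not depend on $d$, the maximizer for one of these instances is feasible for all the others. By uniqueness again, all the maximizers coincide. ■

**Corollary 1** *For every target $\gamma$, every $s$ and all digits $d_1,\dots,d_{s-1}$, there is an integer $j$ with the following property. Among the instances with these digits, all those with $d_s>j$ have the same $\pi(\gamma)$, and all those with $d_s<j$ have $\pi(\gamma)=\bar b(\gamma)$.*

**Proof:** Let $\gamma=-g$, and let $j$ be the least nonnegative integer with $g\le g_{s-1}+2R^{j-sN}$. For $d_s>j$, apply Lemma 4 with $j+1$ and then Lemma 3. For $d_s<j$, we have $g>g_{s-1}+2\delta_s>g_S$ by (3), and Lemma 3 applies. ■

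**Theorem 1** *Let $n\ge m\ge5$. Suppose that a randomized line method, on every feasible problem with $m$ rows and $n$ columns, outputs $v^*$ within $T$ projections with probability at least $1/2$. Then $T=\Omega(m^2n\log(2n/m))$, with an absolute constant. This holds for cones and for zonotopes.*

**Proof:** *Counting.* Consider a deterministic method and instance $d$. We encode the run by a word in the letters $<$, $=$ and $>$, using a counter $s$ that starts at 1.

When the method chooses a target, take the integer $j$ of Corollary 1 for this target and the digits $d_1,\dots,d_{s-1}$. If $d_s=j$, write $=$, increase $s$ and repeat with the same target. Otherwise write $<$ or $>$ according as $d_s<j$ or $d_s>j$, and pass to the next target. The word ends when $s>S$ or when the method stops.

A reader who knows the method can replay the run from the word. Each $=$ reveals one digit, and each other letter determines one answer. The reader also knows when the word ends, and then knows either $d$ or the output. A correct output determines $d$, because the numbers $g_S$ are distinct sums of distinct powers of $R$.

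So the instances solved within $T$ projections receive distinct words of length at most $T+S$, none a prefix of another. There are at most $3^{T+S}$ such words. For a randomized method, some outcome of the random choices solves at least $N^S/2$ instances. Hence

$$T\ge S(\log_3N-1)-1. \tag{12}$$

*Parameters.* At least one projection is always needed, so we may assume that $n$ exceeds a large absolute constant. Take

$$k=\lceil m/100\rceil,\qquad r=\lfloor n/(10k)\rfloor,\qquad q=\lfloor n/4\rfloor.$$

Then $4k+1\le m$, $k\le n/50$ and $r\ge5$. Even with one additional column, the number of columns is at most $4kr+10k+q\le n$. We pad with zero rows and columns, and $b$ with zeros, which only adds zero coordinates to the projection points.

We have $n\le12kr$, so $S+1\le4k^2r$ and $N\ge\lfloor r^k/(52k^3)\rfloor$. Since $r^k\ge kr\ge n/12$ is large and $k\le\log_5r^k$, this gives $N\ge r^{k/2}$. Also $2n/m\le24r\le r^3$. Thus $\log N=\Omega(m\log(2n/m))$ and $S=\Omega(mn)$, and (12) proves the theorem for cones.

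*Zonotopes.* We modify the instances before padding. Let $\gamma\ge v^*$ and $z=\pi(\gamma)$. Since $z$ is orthogonal to the residual and $z^Te\le0$, we have $\|z\|^2=z^T\bar b(\gamma)\le z^T\bar b(v^*)$. So these projection points are bounded. By Carathéodory's theorem there is a number $U$, the same for all $d$, such that all of them have the form $\bar Ax$ with $0\le x_j\le U$.

Give the variables these bounds, and add one column with bounds $[0,1]$, namely

$$\bar a_*=\bar b(-U')-U\textstyle\sum_j\bar a_j.$$

Choose $U'$, again the same for all $d$, so large that $\bar a_*^T(y,1)\le0$ on $P_d$. Then $\bar a_*\in\bar K$ and $\bar a_*^Te\le0$.

The resulting zonotope $\bar Z$ lies in $\bar K$, so the two sets have the same projection points for $\gamma\ge v^*$. Setting all variables to their upper bounds gives the point $\bar b(-U')$, which minimizes the last coordinate on $\bar Z$. Hence $\bar b(\gamma)\in\bar Z$ for $-U'\le\gamma\le v^*$, and the projection point for $\gamma<-U'$ is $\bar b(-U')$.

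Thus $\bar Z$ has the same optimal value as $\bar K$, and its answer at $\gamma$ is the answer of $\bar K$ at $\max\{\gamma,-U'\}$. So (12) applies to zonotopes as well. ■

## 4 Median-Newton method

### 4.1 A description of the algorithm

We treat the two formulations together. After shifting and scaling the variables, a zonotope has the form $\bar a_0+\sum_j[0,1]\,\bar a_j$. For a cone we put $\bar a_0=0$. The unknown data form a vector $\theta=(\bar a_0,\dots,\bar a_n)\in\Re^D$, where $D=(m+1)(n+1)$.

A *label* is a pair $(I,J)$ of disjoint subsets of $\{1,\dots,n\}$. Put $o_J=\bar a_0+\sum_{j\in J}\bar a_j$, which is a linear function of $\theta$. The label *fits* a target $\gamma$ with residual $p$ if, for the true data,

$$p^T\bar a_i=0\quad(i\in I),\qquad \pi(\gamma)-o_J\in\operatorname{span}\{\bar a_i\mid i\in I\}.$$

A *catalogue* is a set of labels. It is *complete* for a problem if every target with $p\ne0$ is fitted by one of its labels. The algorithm uses $C$ catalogues of at most $M$ labels each, such that every problem has a complete catalogue among them. We construct them in the proof of Theorem 2.

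Let $V\subset\Re^D$ be a nonempty affine subspace and let $(I,J)$ be a label. Define the linear subspace

$$Q=\{z\in\Re^{m+1}\mid z^T\bar a_i=0\text{ on }V\text{ for all }i\in I,\text{ and }z^To_J\text{ is constant on }V\}.$$

Let $\Pi$ be the orthogonal projection onto $Q$. The vector $\Pi o_J$ is the same for all $\theta\in V$. If $\Pi e\ne0$, the *mark* of $V$ and $(I,J)$ is the unique real number $t$ that minimizes $\|\Pi(\bar b(t)-o_J)\|$. After a projection at $\gamma$ with residual $p$, we can also form

$$V'=\{\theta\in V\mid p^T\bar a_i=0\ (i\in I),\ \ p^To_J=p^T\pi(\gamma)\}. \tag{13}$$

Neither construction needs the true data.

The algorithm keeps an interval $(\gamma^-,\gamma^+)$ and a list of *hypotheses*. A hypothesis is a pair $(\Sigma,V)$ of a catalogue and an affine subspace. Its *active marks* are the marks of $V$ with the labels of $\Sigma$ that lie in the open interval, counted with multiplicity. If there are $\kappa$ of them, the *weight* of the hypothesis is

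$$(\kappa+1)H^{\dim V},\qquad\text{where }H=2M(M+1).$$

If $\kappa\ge1$, the hypothesis is *marked*, and its *middle mark* is its $\lceil\kappa/2\rceil$-th smallest active mark.

**Median-Newton method**

**Input:** $m$, $n$, $b$ and $\gamma_0\ge v^*$.
**Output:** the value $v^*$.

**Step 1:** Set $\gamma^-=-\infty$ and $\gamma^+=\gamma_0$. List the hypothesis $(\Sigma,\Re^D)$ for each catalogue $\Sigma$.

**Step 2:** If no hypothesis is marked, go to Step 3. Otherwise project at a weighted median $\gamma$ of the middle marks. If $p^Te>0$, set $\gamma^+=\gamma$. If not, set $\gamma^-=\gamma$.

**Step 3:** Project at $\gamma=\gamma^+$.
(C1) If $p=0$, output $\gamma$ and stop.
(C2) If $p\ne0$ and $p^Te\le0$, output $-\infty$ and stop.
(C3) If $p^Te>0$ and $\Psi(\gamma)\le\gamma^-$, project at $\Psi(\gamma)$. Output $\Psi(\gamma)$ if it is feasible and $-\infty$ if it is not, and stop.

**Step 4:** Replace each unmarked hypothesis $(\Sigma,V)$ by the hypotheses $(\Sigma,V')$, where $V'$ ranges over those sets (13), for the labels of $\Sigma$, that are nonempty and differ from $V$. Then set $\gamma^+=\Psi(\gamma)$ and go to Step 2.

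### 4.2 Proof of the upper bound

The next lemma says that a Newton step either reaches a known mark or reveals a new linear equation on the data.

**Lemma 5** *Suppose that $V$ contains the true data, that $(I,J)$ fits $\gamma$, and that $p^Te>0$. Then $V'$ contains the true data. If $V'=V$, the mark $t$ of $V$ and $(I,J)$ exists and satisfies $\Psi(\gamma)\le t<\gamma$.*

**Proof:** The first claim follows from the definition of fitting. If $V'=V$, then $p\in Q$. For the true data, $\pi(\gamma)-o_J$ is a combination of the columns $\bar a_i$ with $i\in I$, so it is orthogonal to $Q$. Hence

$$p=\Pi p=\Pi(\bar b(\gamma)-o_J).$$

Since $p^T\Pi e=p^Te>0$, we have $\Pi e\ne0$, and the mark exists.

The vector $z=\Pi(\bar b(t)-o_J)$ is orthogonal to $\Pi e$, and $p=z+(\gamma-t)\Pi e$. So $p^Te=(\gamma-t)\|\Pi e\|^2$, which gives $t<\gamma$. Moreover,

$$\|p\|^2\ge(\gamma-t)^2\|\Pi e\|^2=(\gamma-t)\,p^Te,$$

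which gives $\Psi(\gamma)\le t$. ■

**Lemma 6** *Median-Newton method outputs $v^*$ after $O(\log C+D\log(M+1))$ projections.*

**Proof:** By (1) and (2), a feasible problem satisfies $\gamma^-\le v^*\le\gamma^+$ throughout. It follows that the output is correct in each of the cases (C1), (C2) and (C3).

Call $(\Sigma,V)$ *true* if $\Sigma$ is complete and $V$ contains the true data. The initial list has a true hypothesis. Suppose that Step 4 replaces a true hypothesis, and take a label of $\Sigma$ that fits $\gamma=\gamma^+$. Since (C3) did not apply, a mark in $[\Psi(\gamma),\gamma)$ would be active. So Lemma 5 gives $V'\ne V$, and $(\Sigma,V')$ is a true hypothesis of the new list. Therefore the total weight is always at least 1.

Now consider one pass through Steps 2 to 4. Step 2 leaves at most $\lfloor\kappa/2\rfloor$ active marks to hypotheses that carry at least half of the marked weight. Since $\lfloor\kappa/2\rfloor+1\le\frac23(\kappa+1)$ for $\kappa\ge1$, the hypotheses that were marked lose at least one sixth of their total weight.

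A hypothesis that was unmarked stays unmarked and is replaced in Step 4. Any replaced hypothesis has weight $H^{\dim V}$, and its successors weigh at most $M(M+1)H^{\dim V-1}=\frac12H^{\dim V}$ in total. Shrinking the interval never increases a weight.

So each pass multiplies the total weight by at most $5/6$. The initial weight is at most $C(M+1)H^D$. Each pass makes at most two projections, except that the last one may make three. ■

**Theorem 2** *For $n\ge m\ge1$ and all real data, there is a deterministic line method that outputs $v^*$ after $O(m^2n\log(2n/m))$ projections. This holds for cones and for zonotopes. If the problem is feasible, the last target is $v^*$, so the coefficient vector of the last projection is an optimal solution.*

**Proof:** We supply the catalogues for Lemma 6.

For a cone, $\pi(\gamma)$ is a positive combination of linearly independent columns, possibly none. These columns are orthogonal to $p$, so there are at most $m$ of them if $p\ne0$. The single catalogue $\{(I,\emptyset)\mid|I|\le m\}$ is therefore complete for every problem. Here $C=1$ and $M\le(3n/m)^m$.

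For a zonotope, $\pi(\gamma)$ maximizes $p^Tz$ on $\bar Z$. So the label with $I=\{i\mid p^T\bar a_i=0\}$ and $J=\{j\mid p^T\bar a_j>0\}$ fits $\gamma$. To each matrix $(\bar a_1,\dots,\bar a_n)$ we assign the catalogue of all labels obtained in this way from vectors $p\in\Re^{m+1}$.

We use the following bound [13, Theorem 6.2.1]: if $n_1\ge n_3\ge2$, then $n_1$ real polynomials of degree at most $n_2$ in $n_3$ variables have at most $(50n_1n_2/n_3)^{n_3}$ sign patterns in $\{-,0,+\}^{n_1}$. Applied to the linear forms $p^T\bar a_j$ and one dummy form, it gives

$$M\le\big(50(n+1)/(m+1)\big)^{m+1}.$$

The catalogue is the set of covectors of the oriented matroid of the matrix, so it is determined by the signs of all minors [3, Chapter 3]. There are fewer than $\binom{n+m+1}{m+1}$ minors, each of degree at most $m+1$ in the $(m+1)n$ entries. Hence

$$\log C\le(m+1)n\log\Big(50\binom{n+m+1}{m+1}\Big)=O(m^2n\log(2n/m)).$$

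In both cases $\log(M+1)=O(m\log(2n/m))$ and $D=O(mn)$. The last statement is clear from Step 3. ■

### 4.3 A comparison with the two LP-Newton methods

- **The face bound:** Let $f$ be the largest number of faces of $\bar K$ for given $n\ge m\ge5$. Every proper face is spanned by at most $m$ columns, and neighborly cones have at least $\binom{n}{\lfloor m/2\rfloor}$ faces. So $\log f=\Theta(m\log(2n/m))$, and the optimal number of projections is $\Theta(mn\log f)$.

- **The Newton rule:** The median steps cannot be omitted. Take the instance $d=(N,\dots,N)$, and order the $SN$ thresholds $g_{s-1}+2R^{j-1-sN}$ lexicographically in $(s,j)$. By Lemmas 3 and 4, a Newton step from a value $g$ at most one threshold leads to a value at most the next. So both LP-Newton methods, started at $\gamma_0=0$, make at least $SN$ projections. With the parameters of Theorem 1 and large $n$, this is $(2n/m)^{\Omega(m)}$.

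- **Cone and zonotope:** The authors of [8] expect their method to need fewer iterations than LPB-Newton method, because the cone has fewer faces. For the best line methods and $n\ge m\ge5$, the cone gains at most a constant factor in the worst case. This does not decide how the two particular algorithms compare in practice.

- **Small $m$:** Theorem 1 needs some lower bound on $m$. For $m\le3$ the cone has $O(n)$ faces, so LPS-Newton method already makes only $O(n)$ projections.

## 5 Conclusion

We have shown that, for $n\ge m\ge5$ and real data, $\Theta(m^2n\log(2n/m))$ projections are necessary and sufficient for methods that project points of the line and see only the projection points. A variant of the LP-Newton method that beats this bound must project points off the line or use more information on the matrix.

We have not determined the optimal order for $m\le4$, or for methods that may project arbitrary points. It also remains open whether a line method can attain the bound with a polynomial amount of bookkeeping.

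## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26 (2001) 193–205.

[3] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler, *Oriented Matroids*, 2nd ed., Cambridge University Press, 1999.

[4] R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, *Journal of the ACM* 34 (1987) 200–208.

[5] D. Dadush, L. A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820 (2026).

[6] S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann, Zonotopes and the LP-Newton method, *Optimization and Engineering* 10 (2009) 193–205.

[7] P. Hrubeš, On the nonnegative rank of distance matrices, *Information Processing Letters* 112 (2012) 457–461.

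[8] T. Kitahara, S. Mizuno and J. Shi, The LP-Newton method for standard form linear programming problems, Technical Report 2013-1, Department of Industrial Engineering and Management, Tokyo Institute of Technology, 2013.

[9] T. Kitahara and N. Sukegawa, A simple projection algorithm for linear programming problems, *Algorithmica* 81 (2019) 167–178.

[10] M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, arXiv:2006.08836 (2020).

[11] Y. Li, Y. Matsuno and J. Shi, Row-polar LP-Newton for linear programming with corral repair, arXiv:2609.13755 (2026).

[12] N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Information and Computation* 108 (1994) 212–261.

[13] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[14] Y. Shitov, Sublinear extensions of polygons, arXiv:1412.0728 (2014).
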